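# Phase transition in the condition number for $L_0$ regularization under dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider estimating a $k$-sparse vector $\beta_0\in\mathbb R^p$ from $y=X\beta_0+w$, where the $n$ rows of $X$ are Gaussian with covariance $\Sigma/n$. We ask how ill-conditioned $\Sigma$ must be before dependence raises the worst-case prediction error of $L_0$-regularized least squares. Let $k\to\infty$, $k/p\to0$ and $k\log(p/k)/n\to0$, and let the condition number of $\Sigma$ be at most $(p/k)^\theta$. We find the exact leading constant for every $\theta$ and every penalty level above the minimal one. After optimizing the penalty, the error $2\sigma_w^2k\log(p/k)$ of the uncorrelated design is multiplied by $1$ for $\theta\le1/8$, by $2/(3-2\sqrt{2\theta})$ for $1/8\le\theta\le1/2$, and by $4\min(\theta,1)$ for $\theta\ge1/2$. Dependence is therefore free up to condition number $(p/k)^{1/8}$, and this exponent is sharp. No $L_q$ penalty with $0<q\le1$ has such a range. The proofs do not use the replica method. They combine an entropy bound for the selected model with a sharp inequality for pairs of near-maximizers of a Gaussian process.

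## 1 Introduction

In the linear model
$$y=X\beta_0+w,\tag{1}$$
a sparse vector $\beta_0\in\mathbb R^p$ is to be estimated from a response $y\in\mathbb R^n$ and a design $X\in\mathbb R^{n\times p}$. The $L_q$-regularized least squares (LQLS) estimator is
$$\hat\beta\in\operatorname*{argmin}_{\beta\in\mathbb R^p}\ \tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_q^q.\tag{2}$$
For $q=0$ the penalty is the number $\|\beta\|_0$ of nonzero coefficients.

Huang, Zeng and Yang (2022) studied (2) for Gaussian rows with a general covariance $\Sigma$, extending the analysis of Zheng et al. (2017). Using the replica method, they found that for $0\le q<1$ and a fixed signal distribution, the leading small-noise term of the risk does not involve $\Sigma$. They also considered the worst case over signal amplitudes. For $q=0$, sparsity $\epsilon=k/p$ and $2\times2$ blocks with correlation $\rho$, this gives a curve $M_0(\epsilon,\rho)$ above which their fixed point equation has a unique stable solution. Their computations show that this curve rises with $\rho$. It is then natural to ask whether the rise persists to leading order for sparse signals, and how strong the dependence must be for that to happen.

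For orthogonal designs the minimax risk over $k$-sparse vectors is $(2+o(1))\sigma_w^2k\log(p/k)$, and thresholding attains it (Donoho and Johnstone, 1994). Su and Candès (2016) and Guo et al. (2024) obtained the same constant for isotropic Gaussian designs. Foster and George (1994) identified the best $L_0$ penalty for orthogonal predictors and gave bounds on it for correlated ones.

For arbitrary designs, subset selection achieves prediction error of order $k\log(p/k)$, with constants that are not sharp (Birgé and Massart, 2001; Raskutti et al., 2011; Verzelen, 2012). Guo, Zhu and Fan (2020) showed that its support recovery is robust to dependence. The risk of the LASSO, in contrast, depends unavoidably on the conditioning of the design (Bellec, 2018). These results do not locate the point at which dependence begins to affect the $L_0$ estimator.

We let the condition number grow like $(p/k)^\theta$ and obtain three results.

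1. For every $\theta$ and every penalty above the minimal level, we determine the worst-case prediction error of (2) with $q=0$, including its constant.
2. After tuning, the constant undergoes a phase transition at $\theta=1/8$. Below this exponent no covariance is worse than the identity. Above it, there are covariances on which even oracle tuning of the associated thresholding rule loses a constant factor.
3. For $0<q\le1$, a bounded condition number already changes the leading constant.

The usual union bound over models gives the correct upper bound for unrestricted $\Sigma$ and moderate penalties, but it does not detect the transition. The main work is to restrict the number of models that can be selected, and then to improve on the union bound over those models.

Section 2 sets up the asymptotic framework. Sections 3 and 4 treat $q=0$ and $0<q\le1$. Section 5 tabulates the constants, Section 6 lists what remains open, and the Appendix contains the proofs.

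## 2 Reduction of the LQLS estimator to thresholding

Write $\|v\|_\Sigma^2=v^T\Sigma v$ and $\kappa=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$. Fix $\theta\in[0,\infty]$. We consider sequences of problems, indexed by $p$, that satisfy the following conditions.

1. $k\to\infty$ and $\epsilon=k/p\to0$. We put $\Lambda=\log(1/\epsilon)$.
2. $k\Lambda/n\to0$.
3. The rows of $X$ are independent $N(0,\Sigma/n)$, and $w\sim N(0,\sigma_w^2I_n)$ is independent of $X$. By rescaling we take $\sigma_w=1$.
4. The instance $(\Sigma,\beta_0)$ belongs to
$$\mathcal I_\theta=\{(\Sigma,\beta_0):\ \Sigma\succ0,\ \kappa\le\epsilon^{-\theta},\ \|\beta_0\|_0\le k\}.$$

The value $\theta=\infty$ places no restriction on $\kappa$. No relation is imposed between the two rates in Condition 1. The results therefore also hold if $p\to\infty$ first, with $\epsilon$ and $\delta=n/p$ fixed, and then $\epsilon\to0$ with $\epsilon\Lambda/\delta\to0$.

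Following Huang et al. (2022), define the generalized thresholding operator and its risk by
$$\eta_q(v,\alpha)\in\operatorname*{argmin}_\beta\left\{\tfrac12\|\beta-v\|_\Sigma^2+\alpha\|\beta\|_q^q\right\},$$
$$r_q(\Sigma,\beta_0,\alpha)=\frac1pE\|\eta_q(\beta_0+\Sigma^{-1/2}z,\alpha)-\beta_0\|_\Sigma^2,\qquad z\sim N(0,I_p).$$
The worst-case risks under oracle tuning and minimax tuning are
$$\underline M_q(\theta)=\sup_{\mathcal I_\theta}\inf_\alpha r_q,\qquad \overline M_q(\theta)=\inf_\alpha\sup_{\mathcal I_\theta}r_q.\tag{3}$$
The quantity $\underline M_0$ is the analogue of $M_0(\epsilon,\rho)$ in which the covariance and the support are also chosen adversarially.

For $q=0$ we write the penalty level as $\lambda=\alpha=K\Lambda$. Put
$$N=2k\Lambda,\qquad \xi=z/\sqrt N,\qquad x(\beta)=\Sigma^{1/2}(\beta-\beta_0)/\sqrt N.$$
Thus $\|x(\beta)\|^2$ is the prediction error in units of $2k\log(p/k)$. The vector $\eta_0(\beta_0+\Sigma^{-1/2}z,K\Lambda)$ minimizes
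$$J(\beta)=\|x(\beta)\|^2-2\langle\xi,x(\beta)\rangle+K\|\beta\|_0/k.\tag{4}$$
We call a random vector $\tilde\beta$ an *approximate minimizer* if $J(\tilde\beta)-\min J\to0$ in probability.

**Proposition 1.** *Let $q=0$ and $\lambda=K\Lambda$ with $K>1$ fixed. The vector $z=\sqrt n\,\Sigma^{-1/2}X^Tw/\|w\|$ is standard normal, and with this $z$ the estimator (2) is an approximate minimizer.*

The estimator and the thresholding operator can therefore be analyzed together.

## 3 Asymptotic performance for $q=0$

### 3.1 Fixed tuning

For $0\le\theta\le1$ and $K>\theta$, define
$$\Gamma(\theta,K)=\begin{cases}K,&K\ge8\theta,\\[4pt] \dfrac{2K}{3-2\sqrt{2\theta/K}},&2\theta\le K\le8\theta,\\[10pt] \dfrac{K^2}{K-\theta},&K\le2\theta.\end{cases}\tag{5}$$
For $\theta>1$ put $\Gamma(\theta,K)=\Gamma(1,K)$.

**Proposition 2.** *Fix $\theta\in[0,\infty]$ and $K>1$, and let $\hat\beta$ be the estimator (2) with $q=0$ and $\lambda=K\Lambda$. For every $\gamma>0$,*
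$$\sup_{\mathcal I_\theta}P\left(\frac{\|\hat\beta-\beta_0\|_\Sigma^2}{2k\Lambda}>\Gamma(\theta,K)+\gamma\right)\to0,$$
$$\sup_{\mathcal I_\theta}P\left(\frac{\|\hat\beta-\beta_0\|_\Sigma^2}{2k\Lambda}>\Gamma(\theta,K)-\gamma\right)\to1.$$
*Moreover $\sup_{\mathcal I_\theta}r_0(\Sigma,\beta_0,K\Lambda)/(2\epsilon\Lambda)\to\Gamma(\theta,K)$. The lower bounds hold already for block diagonal correlation matrices.*

For $\Sigma=I$ the constant is $K$. Hence the identity is asymptotically least favorable in $\mathcal I_\theta$ exactly when $K\ge8\min(\theta,1)$. In particular, it is least favorable among all covariances exactly when $K\ge8$.

### 3.2 Optimal tuning

For $\theta\le1$, the function $\Gamma(\theta,\cdot)$ decreases up to $K=2\theta$ and increases afterwards. It follows that
$$\Gamma_\star(\theta):=\inf_{K>1}\Gamma(\theta,K)=\begin{cases}1,&0\le\theta\le1/8,\\[4pt] \dfrac{2}{3-2\sqrt{2\theta}},&1/8\le\theta\le1/2,\\[8pt] 4\min(\theta,1),&\theta\ge1/2.\end{cases}\tag{6}$$
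In the first two ranges the infimum is approached as $K\downarrow1$. For $\theta>1/2$ it is attained at $K=2\min(\theta,1)$. The next result shows that no other choice of threshold does better.

**Proposition 3.** *For every $\theta\in[0,\infty]$, $\overline M_0(\theta)/(2\epsilon\Lambda)\to\Gamma_\star(\theta)$. If $\theta\le1/2$, then also $\underline M_0(\theta)/(2\epsilon\Lambda)\to\Gamma_\star(\theta)$.*

The critical exponent is therefore $1/8$ under both kinds of tuning. The slope of $\Gamma_\star$ jumps there from $0$ to $2$.

### 3.3 Origin of the three regimes

The upper bound rests on two facts. The first is that a falsely selected variable is effectively chosen from $\kappa$ candidates, rather than from $p/k$.

**Proposition 4.** *Fix $K>1$ and $\gamma>0$, and let $S$ be the support of $\beta_0$. For large $p$ there are deterministic families $\mathcal T_j$ of $j$-element sets, with*
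$$\log|\mathcal T_j|\le\min(\theta,1)\,j\Lambda+\gamma k\Lambda,$$
*such that every approximate minimizer satisfies $\operatorname{supp}(\tilde\beta)\setminus S\in\bigcup_j\mathcal T_j$ with probability tending to one.*

The proof encodes the support by adaptive membership queries, in the manner of Kleitman and Winston (1982).

The second fact is that if one model fits the noise very well, then a combination of two models fits much better.

**Proposition 5.** *Fix $\ell,h>0$ and $G\ge2h$, and let $N\to\infty$. Let $\Theta_N$ be a finite subset of the ball $\{\|x\|^2\le\ell\}$ in a Euclidean space, and let $\xi\sim N(0,I/N)$. Suppose that*
$$|\Theta_N|\le e^{Nh/2},\qquad \liminf E\max_{x\in\Theta_N}\langle\xi,x\rangle\ge G.$$
*Then for every $\gamma>0$, with probability tending to one, some convex combination $x$ of two points of $\Theta_N$ satisfies*
$$\|x\|^2-2\langle\xi,x\rangle\le\ell-2G-\frac{G^2}{2h}+\gamma.$$

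A single point achieves $\ell-2G$. The extra gain $G^2/(2h)$ is best possible, as $\lfloor e^{Nh/2}\rfloor$ orthogonal vectors of length $\sqrt\ell$ show.

Chatterjee (2008) and Ding, Eldan and Zhai (2015) proved that a Gaussian process whose maximum nearly attains the union bound has many nearly orthogonal near-maximizers. Proposition 5 needs no such extremality and has a sharp constant. Its proof controls a lower tail through Ehrhard's inequality, an idea due to Paouris and Valettas (2018).

To see how (5) arises, take $\theta\le1$ and let $\ell$, $G$ and $m$ be limiting values of $\|x(\tilde\beta)\|^2$, $\langle\xi,x(\tilde\beta)\rangle$ and $\|\tilde\beta\|_0/k$. We prove in the Appendix that
$$\ell-2G+Km\le K,\tag{7}$$
$$G\le\sqrt{\theta m\ell},\tag{8}$$
$$G\le m\max\{2\theta,\sqrt{2K\theta}\}.\tag{9}$$
Inequality (7) compares $\tilde\beta$ with $\beta_0$, and (8) is the union bound over the models of Proposition 4. Inequality (9) says that the gain in Proposition 5 cannot exceed the price $Km$ of a second model. When $K\ge8\theta$ it gives $2G\le Km$. The fitted noise then does not pay for the selected variables, and (7) yields $\ell\le K$.

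## 4 Asymptotic performance for $0<q\le1$

For $q>0$ the penalty depends on the size of the coefficients, and $2\times2$ blocks are enough to change the constant.

**Proposition 6.** *Fix $0<q\le1$ and $0<\rho<1$. Let $\Sigma$ consist of $\lfloor k/2\rfloor$ blocks $\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}$ and an identity block. Then*
$$\liminf\ \sup_{\|\beta_0\|_0\le k}\ \inf_\alpha\frac{r_q(\Sigma,\beta_0,\alpha)}{2\epsilon\Lambda}\ge(1-\rho)^{-q/(2-q)}.$$
*Consequently $\underline M_q(\theta)/(\epsilon\Lambda)\to\infty$ for every $\theta>0$.*

This elementary bound is included for contrast. For $q=1$ it is an instance of the effect studied by Bellec (2018). Although all $q\in[0,1)$ share the same first-order term in the fixed-signal expansion of Huang et al. (2022), only $q=0$ is insensitive to dependence uniformly over signals.

## 5 Numerical values

The following values are computed from (5) and (6), not from simulation. The last row of each table gives the bound obtained from (7) and (8) without Proposition 5.

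With the best penalty level:

| $\theta$ | 1/16 | 1/8 | 1/4 | 3/8 | 1/2 | 3/4 | 1 |
|---|---|---|---|---|---|---|---|
| $\Gamma_\star(\theta)$ | 1 | 1 | 1.261 | 1.577 | 2 | 3 | 4 |
| union bound | 1.067 | 1.143 | 1.333 | 1.600 | 2 | 3 | 4 |

With no restriction on the covariance:

| $K$ | 1.5 | 2 | 3 | 4 | 6 | 8 |
|---|---|---|---|---|---|---|
| $\Gamma(\infty,K)$ | 4.5 | 4 | 4.389 | 5.045 | 6.503 | 8 |
| union bound | 4.5 | 4 | 4.500 | 5.333 | 7.200 | 9.143 |

In the first table the union bound exceeds $1$ for every $\theta>0$. The flat part of the curve comes entirely from (9).

## 6 Discussion

In the sparse limit, dependence does not raise the worst-case error of tuned $L_0$ regularization until the condition number reaches $(p/k)^{1/8}$. Beyond that point the least favorable designs contain large groups of nearly interchangeable predictors. The estimator drops the true variables and takes from each group the member that best fits the noise. For $1/8<\theta<1/2$, the damage is limited by its option of averaging two members of a group.

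Several questions remain open. For $\theta>1/2$ our results place the oracle-tuned constant only between $2$ and $4\min(\theta,1)$. Our least favorable supports are adapted to $\Sigma$, so the critical exponent may be larger for a uniformly random support. We have not treated fixed $\epsilon$, or $n$ of the same order as $k\log(p/k)$. Finally, all results concern global minimizers, and we make no claim about computing them.

## 7 Appendix

Throughout, $S=\operatorname{supp}(\beta_0)$, the vectors $a_1,\dots,a_p$ are the columns of $\Sigma^{1/2}$, and $P_T$ is the orthogonal projection onto $\operatorname{span}\{a_i:i\in T\}$. "With high probability" means with probability tending to one. The proofs of Propositions 4 and 5 do not use Propositions 2 or 3.

We use four standard facts about a standard Gaussian vector $z$.

- **Maxima.** For a finite set $A$ in the ball of radius $r$ about the origin, $\max_{x\in A}\langle z,x\rangle$ has variance at most $r^2$ and mean at most $r\sqrt{2\log|A|}$.
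- **Sudakov's inequality** (Vershynin, 2018). A bounded set $V$ has a $\tau$-net of log-cardinality at most $C\tau^{-2}(E\sup_{v\in V}\langle z,v\rangle)^2$, where $C$ is absolute.
- **Singular values** (Davidson and Szarek, 2001). The singular values of an $n\times d$ standard Gaussian matrix, $d\le n$, lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.
- **Ehrhard's inequality** (Ehrhard, 1983). If $f$ is convex, then $u\mapsto\Phi^{-1}(P(f(z)\le u))$ is concave, where $\Phi$ is the standard normal distribution function.

### 7.1 Proof of Proposition 1

**A noise bound.** Since $E\exp\{(1-1/\Lambda)\|P_Tz\|^2/2\}\le\Lambda^{|T|/2}$,
$$E\sum_T(\epsilon/\sqrt\Lambda)^{|T|}\exp\{(1-1/\Lambda)\|P_Tz\|^2/2\}\le(1+\epsilon)^p\le e^k.$$
By Markov's inequality, with probability at least $1-e^{-s}$,
$$(1-1/\Lambda)\|P_Tz\|^2\le|T|(2\Lambda+\log\Lambda)+2k+2s\quad\text{for all }T.\tag{A1}$$
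Taking $s=k$, with high probability
$$\|P_T\xi\|^2\le(1+o(1))|T|/k+o(1)\quad\text{for all }T.\tag{A2}$$

**An a priori bound.** Suppose $J(\beta)\le K+1$. Put $x=x(\beta)$, $m=\|\beta\|_0/k$ and $K_1=(1+K)/2$. Applying (A1) to $T=S\cup\operatorname{supp}(\beta)$ gives, for large $p$,
$$\|x\|^2-2\sqrt{K_1(m+1)}\,\|x\|+K(m+1)\le2K+1+4\|x\|\sqrt{s/N}.$$
Because $K_1<K$, the left side is a positive definite quadratic form in $(\|x\|,\sqrt{m+1})$. Hence
$$\|x\|^2+m+1\le C(K)(1+s/N).\tag{A3}$$
Now $\min J\le J(\beta_0)\le K$. So there is a constant $C_0=C_0(K)$ such that every approximate minimizer satisfies, with high probability,
$$\|x(\tilde\beta)\|^2\le C_0,\qquad|S\cup\operatorname{supp}(\tilde\beta)|\le C_0k.\tag{A4}$$
For exact minimizers, (A3) also shows that $\|x\|^2$ is uniformly integrable.

**Comparison of the objectives.** Write $X=Z\Sigma^{1/2}/\sqrt n$ with $Z$ standard Gaussian. Then $z=Z^Tw/\|w\|$ is standard normal, and $\hat\beta$ minimizes
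$$\hat J(\beta)=\frac{\|Zx(\beta)\|^2}{n}-2\frac{\|w\|}{\sqrt n}\langle\xi,x(\beta)\rangle+K\|\beta\|_0/k.$$
The derivation of (A4) used no property of the vectors $a_i$. Apply it conditionally on $X$, with the columns of $X$ in place of the $a_i$ and $w$ in place of $z$. This gives $|S\cup\operatorname{supp}(\hat\beta)|\le C_0k$ and $\|Zx(\hat\beta)\|^2/n\le C_0$ with high probability.

There are $e^{O(k\Lambda)}$ sets of size at most $C_0k$, and $k\Lambda=o(n)$. By the singular value bound, with high probability $\|Zx\|^2/n=(1+o(1))\|x\|^2$ uniformly over the corresponding spans. Also $\|w\|^2/n\to1$. Together with (A2), this shows that $\hat J-J\to0$ in probability, uniformly on
$$\{\beta:\ |S\cup\operatorname{supp}(\beta)|\le C_0k,\ \|x(\beta)\|^2\le2C_0\}.$$
With high probability this set contains the minimizers of both functions. ∎

### 7.2 Proof of Proposition 2

We prove both bounds for arbitrary approximate minimizers. The statements about $\hat\beta$ then follow from Proposition 1, and the statement about $r_0$ follows by uniform integrability. In this subsection $\theta$ stands for $\min(\theta,1)$.

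**Upper bound.** Take any sequence of instances. By (A2) and (A4), the triple
$$\big(\|x(\tilde\beta)\|^2,\ \langle\xi,x(\tilde\beta)\rangle,\ \|\tilde\beta\|_0/k\big)$$
is tight. Pass to a subsequence along which it converges in law, and let $(\ell,G,m)$ be any point in the support of the limit. It suffices to show that $\ell\le\Gamma(\theta,K)$.

Inequality (7) follows from $J(\tilde\beta)\le K+o_P(1)$.

To prove (8) and (9), fix $\gamma\in(0,1)$. Consider all sets $T$ with $|T|\le(m+\gamma)k$ and $T\setminus S\in\bigcup_j\mathcal T_j$. For each of them, choose a $\gamma$-net with $e^{O(k)}$ points inside the set
$$\{x(\beta):\operatorname{supp}(\beta)\subseteq T,\ \|x(\beta)\|^2\le\ell+\gamma\}.$$
Let $\Theta$ be the union of these nets. It is deterministic. There are at most $2^k$ choices of $T\cap S$, so Proposition 4 gives, for large $p$,
$$|\Theta|\le e^{Nh/2},\qquad h=\theta m+3\gamma.$$

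Let $E_\gamma$ be the event that each entry of the triple is within $\gamma$ of the corresponding entry of $(\ell,G,m)$. Its probability is bounded away from zero. On $E_\gamma$, outside an event of vanishing probability, Proposition 4 and (A2) give
$$\max_{x\in\Theta}\langle\xi,x\rangle\ge G':=G-\gamma\big(1+\sqrt{m+2}\big).$$
This maximum has variance $O(1/N)$, so the lower limit of its mean is at least $G'$. The mean is also at most $\sqrt{(\ell+\gamma)h}$. Letting $\gamma\to0$ proves (8).

Suppose next that $G>2\theta m$. Then $G'\ge2h$ for small $\gamma$, and Proposition 5 applies to $\Theta$. A convex combination of two points of $\Theta$ equals $x(\beta')$ for some $\beta'$ with at most $2(m+\gamma)k$ nonzero entries. So with high probability
$$\min J\le\ell-2G-\frac{G'^2}{2h}+2Km+O(\gamma).$$
On $E_\gamma$ we have $J(\tilde\beta)\ge\ell-2G+Km-O(\gamma)$. Since $\tilde\beta$ is an approximate minimizer, $G'^2\le2h(Km+O(\gamma))$. Letting $\gamma\to0$ gives $G^2\le2K\theta m^2$, which proves (9).

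We now combine the three inequalities.

- By (8), $2G\le Km+\theta\ell/K$. Then (7) gives $\ell\le K^2/(K-\theta)$.
- If $K\ge8\theta$, then (9) gives $2G\le Km$, and so $\ell\le K$.
- If $2\theta\le K\le8\theta$, put $\mu=\sqrt{2\theta/K}\in[\frac12,1]$ and $u=Km$. By (9) and (8),
$$2G-u\le\min\{(2\mu-1)u,\ \mu\sqrt{2u\ell}-u\}.$$
The first expression is nondecreasing in $u$, and the second is nonincreasing for $u\ge\ell/2$. Both equal $(\mu-\frac12)\ell$ at $u=\ell/2$. Hence (7) gives $\ell\le2K/(3-2\mu)$.

This proves the upper bound.

**Lower bound: the identity.** For later use, in both lower bounds we allow the penalty level to be any sequence converging to $K$.

Let $\Sigma=I$, and let $\beta_0$ have $k$ entries equal to $\sqrt{2\Lambda v}$, where $0<v<K$. Then $kJ$ is a sum over coordinates. At a signal coordinate, the value zero contributes $v+o_P(1)$, while any nonzero value contributes at least $K-o_P(1)$. An approximate minimizer therefore vanishes at all but $o_P(k)$ of these coordinates, and $\|x(\tilde\beta)\|^2\ge v-o_P(1)$. Letting $v\uparrow K$ gives the first case of (5).

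**Lower bound: the block design.** Assume only that $0<\theta\le1$ and $K>\theta$. Choose $v$ and positive integers $r,s$ such that
$$\theta<v<\min(2K,K^2/\theta),\qquad sf_1<Kr,\qquad f_1:=v-2\sqrt{\theta v}+K.\tag{A5}$$
Let $d=\lfloor\epsilon^{-\theta}/\Lambda^3\rfloor$. A block has $r$ signal coordinates $t_1,\dots,t_r$ and $s$ groups of $d$ null coordinates $c_{ij}$. Its covariance is the matrix of the quadratic form
$$Q(t,c)=\sum_{i,j}c_{ij}^2+\frac1\Lambda\sum_{l}t_l^2+\Lambda\sum_{l=1}^r\sum_{i=1}^s\Big(t_l+\sum_{j=1}^dc_{ij}\Big)^2.$$
The signal has $t_l=\sqrt{2\Lambda v}$ for all $l$, and $c=0$. Use $\lfloor k/r\rfloor$ such blocks, which occupy $o(p)$ coordinates. On the remaining coordinates put the identity covariance and zero signal.

The eigenvalues of $Q$ lie between $1/\Lambda$ and $O(\Lambda d)$, and its diagonal entries are of order $\Lambda$. Rescaling coordinates changes neither supports nor prediction errors. After rescaling to unit diagonal, $\kappa=O(\Lambda^2d)\le\epsilon^{-\theta}$ for large $p$, so the instance is admissible.

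We work in the original coordinates and measure coefficients in units of $\sqrt{2\Lambda}$. Then $kJ$ is a sum over the diagonal blocks of $\Sigma$. On an enlarged probability space, each block above contributes
$$J_b(t,c)=\sum_{i,j}(c_{ij}^2-2\xi_{ij}c_{ij})+\|u\|^2-2\langle\xi',u\rangle+K\|(t,c)\|_0.$$
Here $u\in\mathbb R^{r+rs}$ has entries $(t_l-\sqrt v)/\sqrt\Lambda$ and $\sqrt\Lambda\,(t_l-\sqrt v+\sum_jc_{ij})$, and all noise entries are independent $N(0,1/(2\Lambda))$. The contribution of the block to $k\|x\|^2$ is $\|c\|^2+\|u\|^2$, which we call its loss.

Since $\log d/\Lambda\to\theta$, all but $o_P(k)$ blocks satisfy $\|\xi'\|=o(1)$ and, for each $i$,
$$\max_j\xi_{ij}=\sqrt\theta+o(1),\qquad\max_j|\xi_{ij}|=\sqrt\theta+o(1).$$
Fix such a block. Taking $t=0$ and placing $\sqrt v$ at the largest $\xi_{ij}$ of each group gives
$$\min J_b\le sf_1+o(1).\tag{A6}$$

Fix $\gamma>0$. We claim that every $(t,c)$ with loss at most $sv-\gamma$ has $J_b\ge sf_1+\Delta$, for a constant $\Delta>0$. Note that $\|u\|^2-2\langle\xi',u\rangle\ge-o(1)$. Also, each nonzero $c_{ij}$ contributes at least $K-\theta-o(1)>0$, including its penalty.

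If every $t_l$ is nonzero, then $J_b\ge Kr-o(1)$, and the claim follows from (A5).

Otherwise some $t_l$ vanishes. As $\|u\|$ is bounded, every group then has $\sum_jc_{ij}=\sqrt v+o(1)$. For bounded $g$, the Cauchy–Schwarz inequality shows that a group with $g$ nonzero entries contributes at least $f_g-o(1)$, where
$$f_g=Kg+\min_{y\ge\sqrt v}\{y^2/g-2\sqrt\theta\,y\}.$$
This agrees with (A5) for $g=1$. A group with large $g$ contributes at least $g(K-\theta)/2>f_1+1$. For $g\ge2$ there are two cases.

- If $\sqrt v\ge g\sqrt\theta$, then $f_g-f_1=(g-1)(K-v/g)>0$, because $v<2K$.
- If $\sqrt v<g\sqrt\theta$, then $f_g-f_1=(g-1)(K-\theta)-(\sqrt v-\sqrt\theta)^2$. This is positive, because $\sqrt v-\sqrt\theta$ is positive and smaller than both $(g-1)\sqrt\theta$ and $(K-\theta)/\sqrt\theta$.

Some group has $g\ge2$, since otherwise the loss would be at least $sv-o(1)$. This proves the claim.

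The total excess of an approximate minimizer over the block minima is $o_P(k)$. By (A6) and the claim, all but $o_P(k)$ blocks have loss above $sv-\gamma$. Since $\gamma$ is arbitrary,
$$\|x(\tilde\beta)\|^2\ge sv/r-o_P(1).$$
Let $s/r\uparrow K/f_1$, and then $v\uparrow\min(2K,K^2/\theta)$. The bound tends to $K^2/(K-\theta)$ if $K\le2\theta$, and to $2K/(3-2\sqrt{2\theta/K})$ if $K\ge2\theta$. ∎

### 7.3 Proof of Proposition 3

The upper bounds follow from Proposition 2 and $\underline M_0\le\overline M_0$.

For the lower bound on $\overline M_0$, take any sequence $\alpha=K_p\Lambda$. Passing to a subsequence, assume $K_p\to K\in[0,\infty]$.

If $K<1$, choose $K'\in(K,1)$. A null coordinate in an identity block has risk at least $P(|z_1|>\sqrt{2K'\Lambda})=\epsilon^{K'+o(1)}$. Thus $r_0/(\epsilon\Lambda)\to\infty$ for every instance with $p-o(p)$ such coordinates.

If $K=\infty$, the identity example applies with arbitrarily large $v$.

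If $1\le K<\infty$, the two examples give the lower bound $\Gamma(\theta',K)\ge\Gamma_\star(\theta')$ for every $\theta'\le\theta$ with $\theta'<1$. Continuity of $\Gamma_\star$ completes this case.

For $\underline M_0$ we need one instance that works for every $\alpha$. If $\theta\le1/8$, use the identity example with $v$ close to $1$. If $1/8<\theta\le1/2$, use the block design for $K=1$. Take $s/r$ slightly below $1/(3-2\sqrt{2\theta})\le1$, and then $v$ close to $2$.

Both instances have $p-o(p)$ null coordinates in an identity block, which disposes of limits $K<1$. In the identity example, increasing the penalty only favors the value zero. In the block design, the vector used in (A6) has $s$ nonzero entries. Every vector with loss at most $sv-\gamma$ has at least $s$ nonzero entries, because $r\ge s$. Increasing the penalty therefore only increases the gap between them. So the lower bounds hold whenever $\liminf K_p\ge1$. ∎

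### 7.4 Proof of Proposition 4

The number of subsets of $\{1,\dots,p\}$ of size at most $j$ is at most
$$\epsilon^{-j}(1+\epsilon)^p\le e^{j\Lambda+k}.\tag{A7}$$
This settles the case $\theta\ge1$, so assume $\theta<1$.

We work on the event that (A2) and (A4) hold and $J(\tilde\beta)-\min J\le o(1)$, for a suitable deterministic null sequence. Put
$$T=\operatorname{supp}(\tilde\beta)\setminus S,\qquad u=(\tilde\beta-\beta_0)/\sqrt N,\qquad x=x(\tilde\beta)=\sum_iu_ia_i.$$
Then $\|u\|^2\le C_0/\lambda_{\min}$.

We describe $T$ to a decoder who knows $\Sigma$ and $S$. We maintain a set $A$, known to the decoder, with $S\subseteq A\subseteq S\cup T$, and we write $U=T\setminus A$. Initially $A=S$. Each round has three steps.

**Step 1: columns correlated with the known span.** While some index $i\notin A$, not yet examined in this step, satisfies $\|P_Aa_i\|^2>\lambda_{\min}/\Lambda$, examine the smallest such index. Record whether it lies in $T$, and if so add it to $A$. At the end,
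$$\|P_Aa_i\|^2\le\lambda_{\min}/\Lambda\qquad(i\in U).\tag{A8}$$
The numbers $\|P_Aa_i\|^2$ increase with $A$, and their sum is $\operatorname{tr}(P_A\Sigma)\le C_0k\lambda_{\max}$. So at most $C_0k\kappa\Lambda$ indices are examined. If $f$ indices are added, the number of possible records is at most
$$(C_0k\kappa\Lambda)^f/f!\le(\kappa\Lambda)^fe^{C_0k}.$$

**Step 2: the fit on the known set.** Let $v=-\sum_{i\in A}u_ia_i$. Then $x=\sum_{i\in U}u_ia_i-v$, and applying $P_A$ gives
$$v=\sum_{i\in U}u_iP_Aa_i-P_Ax.$$
Thus $v$ belongs to the set $V_A$ of all vectors $\sum_ic_iP_Aa_i+v'$ with the following properties:

- $c$ is supported on at most $C_0k$ indices, each satisfying the inequality in (A8);
- $\|c\|^2\le C_0/\lambda_{\min}$;
- $v'=P_Av'$ and $\|v'\|^2\le C_0$.

Among $p$ centered Gaussian variables of variance at most one, the sum of the $j$ largest squares has mean at most $4j\log(\sqrt2p/j)$. This follows from Jensen's inequality and $Ee^{z_1^2/4}=\sqrt2$. Hence
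$$E\sup_{y\in V_A}\langle z,y\rangle\le\sqrt{C_0/\Lambda}\;O(\sqrt{k\Lambda})+C_0\sqrt k=O(\sqrt k).$$
By Sudakov's inequality, $V_A$ has a $\Lambda^{-1/4}$-net with $e^{O(k\sqrt\Lambda)}$ points. The net depends only on $A$. Record a point $\tilde v$ of it with $\|\tilde v-v\|\le\Lambda^{-1/4}$.

**Step 3: columns that explain $\tilde v$.** We construct $H\subseteq U$ such that
$$\|(P_U-P_H)\tilde v\|^2\le\Lambda^{-1}\|(I-P_H)\tilde v\|^2.\tag{A9}$$
Start with $H=\emptyset$. If (A9) fails, put $y=(I-P_H)\tilde v$. Then
$$\sum_{i\in U}\langle a_i,y\rangle^2\ge\lambda_{\min}\|P_Uy\|^2>\frac{\lambda_{\min}}{\Lambda}\|y\|^2\ge\frac1{\kappa\Lambda}\sum_{i=1}^p\langle a_i,y\rangle^2.$$
Indices in $H$ contribute zero to both sums. Order the other indices by decreasing $\langle a_i,y\rangle^2$, breaking ties by index. By summation by parts, some nonempty initial segment has at least a fraction $1/(\kappa\Lambda)$ of its elements in $U$. Take the shortest such segment, record its membership bits, and add its elements of $U$ to $H$. Repeat until (A9) holds.

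The decoder can reproduce each ordering and recognize the end of each segment. If finally $|H|=f$, the record has $f$ ones and length at most $f\kappa\Lambda$. There are at most $(e\kappa\Lambda)^f$ such records. The round ends by adding $H$ to $A$.

**Progress in a round.** Let $A$ and $U$ be the sets just before $H$ is added, and put $\zeta=(P_U-P_H)v$. Since $(I-P_U)v=-(I-P_U)x$, the norm $\|(I-P_U)\tilde v\|$ is bounded. Moreover
$$\|(I-P_H)\tilde v\|^2=\|(I-P_U)\tilde v\|^2+\|(P_U-P_H)\tilde v\|^2.$$
So (A9) and $\|\tilde v-v\|\le\Lambda^{-1/4}$ give $\|\zeta\|=o(1)$.

Let $\beta'$ agree with $\tilde\beta$ on $A$ and vanish outside $A\cup H$. Choose its entries on $H$ so that
$$x(\beta')=P_Hv-v=(I-P_U)x-\zeta.$$
Since $\zeta$ lies in the range of $P_U$,
$$\begin{aligned}J(\tilde\beta)-J(\beta')&\ge\|P_Ux\|^2-2\langle\xi,P_Ux\rangle-\|\zeta\|^2-2\langle\xi,\zeta\rangle+K|U\setminus H|/k\\&\ge-\|P_U\xi\|^2-o(1)+K|U\setminus H|/k.\end{aligned}$$
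The left side is at most $o(1)$. By (A2), $|U\setminus H|\le|U|/K+o(k)$.

**Counting.** Choose a fixed $R$ with $C_0K^{-R}\le\gamma/4$. After $R$ rounds, at most $\gamma k/2$ elements of $T$ remain. Record them directly, using (A7). Also record the $2R$ values of $f$.

Let $\mathcal T_j$ consist of the $j$-element sets, $j\le C_0k$, that can be decoded from such a record. The values of $f$ sum to at most $j$, so
$$|\mathcal T_j|\le(C_0k+1)^{2R}(e\kappa\Lambda)^j\exp\{O(Rk\sqrt\Lambda)+\gamma k\Lambda/2+k\}\le\kappa^je^{\gamma k\Lambda}$$
for large $p$. Since $\kappa\le e^{\theta\Lambda}$, the proof is complete. ∎

### 7.5 Proof of Proposition 5

Write $\mathcal W(A)=E\max_{x\in A}\langle\xi,x\rangle$, with $\mathcal W(\emptyset)=-\infty$. This functional is invariant under translation. Maxima over bounded sets have variance $O(1/N)$. So for a union of boundedly many such sets, $\mathcal W$ exceeds its largest value on the parts by $O(N^{-1/2})$.

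It suffices to prove the conclusion along a further subsequence of any given subsequence.

**Step 1: the smallest ball that carries the maximum.** Pass to a subsequence along which
$$W(r)=\lim_N\sup_c\mathcal W(\Theta_N\cap B(c,r))$$
exists for all rational $r>0$. Put $b=\inf\{r:W(r)\ge G\}$. Since $W(r)\le r\sqrt h$,
$$2\sqrt h\le G/\sqrt h\le b\le\sqrt\ell.$$
By a diagonal argument, there are radii $r_N\to b$ and bounded centers $c_N$ such that
$$\Theta'=(\Theta_N\cap B(c_N,r_N))-c_N$$
satisfies $\mathcal W(\Theta')\ge G-o(1)$. Define
$$g=G/b\in(0,\sqrt h],\qquad D=(h-g^2)/\sqrt h.$$

**Step 2: every slab carries the maximum.** Fix $\tau\in(0,b)$. For a unit vector $e$, let
$$\Theta'_e=\{x\in\Theta':\ \|x\|\ge b-\tau,\ |\langle x,e\rangle|\le\tau\}.$$
The rest of $\Theta'$ is covered by $B(0,b-\tau)$ and the two balls $B(\pm\tau e,\sqrt{r_N^2-\tau^2})$. For large $N$ their radii stay below $b$ by a fixed amount. By the definition of $b$, the values of $\mathcal W$ on these three parts stay below $G$ by a fixed amount. Hence $\mathcal W(\Theta'_e)\ge G-o(1)$, uniformly in $e$.

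Put
$$F_e=\max_{x\in\Theta'_e}\big\langle\xi,\ x-\langle x,e\rangle e\big\rangle.$$
This is a convex function of $\xi$, and it is independent of $\langle\xi,e\rangle$. Its mean is at least $G-o(1)$ and its variance is $O(1/N)$. So there is a sequence $g_N\to g$ with $P(F_e\le bg_N)\le1/2$ for all $e$.

**Step 3: the lower tail of $F_e$.** By Ehrhard's inequality,
$$\varphi_e(u)=N^{-1/2}\,\Phi^{-1}\big(P(F_e\le bu)\big)$$
is concave, and $\varphi_e(g_N)\le0$. For fixed $t>\sqrt h$, the union bound gives
$$P(F_e>bt)\le\exp\{-N(t^2-h-o(1))/2\}.$$
Thus $\varphi_e(t)\ge\sqrt{t^2-h}-o(1)$.

Fix $s<g-D$. Concavity at the points $s<g_N<t$ gives $\varphi_e(s)\le-\frac{g_N-s}{t-g_N}\varphi_e(t)$. Therefore, uniformly in $e$,
$$P(F_e\le bs)\le e^{-N(I-o(1))/2},\qquad I=(g-s)^2\frac{t^2-h}{(t-g)^2}.\tag{A10}$$
We can choose $t$ so that $I>h-g^2$. If $g<\sqrt h$, take $t=h/g$. Then $I=(g-s)^2h/(h-g^2)$, and $g-s>D$ gives the inequality. If $g=\sqrt h$, any $t>\sqrt h$ will do.

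**Step 4: two distant points.** Let $x_1$ maximize $\langle\xi,\cdot\rangle$ over $\Theta'$. With high probability $\langle\xi,x_1\rangle\ge G-o(1)$. Also $\|x_1\|\ge b-\tau$ with high probability, because the inner ball does not carry the maximum. The direction $e_1=x_1/\|x_1\|$ then satisfies
$$g-o(1)\le\langle\xi,e_1\rangle\le\sqrt h+1,$$
where the upper bound is a union bound over the directions of points of $\Theta'$.

There are at most $e^{Nh/2}$ such directions $e$. By independence and (A10), the probability that one of them has both $\langle\xi,e\rangle\ge g-o(1)$ and $F_e\le bs$ is at most
$$\exp\{N(h-g^2-I+o(1))/2\}\to0.$$
So with high probability $F_{e_1}>bs$. There is then a point $x_2\in\Theta'_{e_1}$ with
$$\langle\xi,x_2\rangle\ge bs-\tau(\sqrt h+1),\qquad\|x_1-x_2\|^2\ge2(b-\tau)^2-2\tau r_N.$$

**Step 5: combining them.** Translate $x_1$ and $x_2$ back to $\Theta_N$. This changes their inner products with $\xi$ by $\langle\xi,c_N\rangle=o_P(1)$. For $x=(1-\nu)x_1+\nu x_2$ with $\nu\in[0,1]$,
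$$\|x\|^2\le\ell-\nu(1-\nu)\|x_1-x_2\|^2.$$
Take $s$ close to $g-D$ and $\tau$ small. Then with high probability
$$\|x\|^2-2\langle\xi,x\rangle\le\ell-2G-2\nu(1-\nu)b^2+2\nu bD+\gamma.$$
The choice $\nu=(b-D)/(2b)\in[0,1]$ turns the right side into $\ell-2G-(b-D)^2/2+\gamma$. Finally,
$$b-D-\frac G{\sqrt h}=\Big(1-\frac g{\sqrt h}\Big)\big(b-\sqrt h-g\big)\ge0,$$
because $g\le\sqrt h$ and $b\ge2\sqrt h$. Hence $(b-D)^2/2\ge G^2/(2h)$. ∎

### 7.6 Proof of Proposition 6

The scalar problem $\min_\beta\frac12(\beta-u)^2+\alpha|\beta|^q$ has a threshold $t=C_q\alpha^{1/(2-q)}$, where $C_q$ depends only on $q$ (Huang et al., 2022, Section 2). Its unique solution is zero for $|u|<t$. For $|u|>t$, the shrinkage $q\alpha|\beta|^{q-1}$ is nonincreasing in $|u|$ and at most $t$. So the solution has absolute value at least $|u|-t$.

Fix $\gamma\in(0,1)$. On each $2\times2$ block, let the signal be $(b,-b)$ with
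$$b=(1-\gamma)\sqrt{2\Lambda}\,(1-\rho)^{-1/(2-q)}.$$
If $t\le(1-\gamma/2)\sqrt{2\Lambda}$, the identity block contributes at least $(1-\epsilon)E(|z_1|-t)_+^2$ to $r_q$. This is of larger order than $\epsilon\Lambda$.

Suppose instead that $t>(1-\gamma/2)\sqrt{2\Lambda}$. On a block, $\Sigma\succeq(1-\rho)I$ and $\Sigma\beta_0=(1-\rho)\beta_0$. So the objective at $\beta$, minus its value at zero, is at least
$$(1-\rho)\sum_{i=1}^2\Big\{\tfrac12\beta_i^2-(b+O_P(1))|\beta_i|+\frac{\alpha}{1-\rho}|\beta_i|^q\Big\}.$$
The scalar threshold for the level $\alpha/(1-\rho)$ is $t(1-\rho)^{-1/(2-q)}$. It exceeds $b$ by at least a constant multiple of $\sqrt\Lambda$. Hence, with probability tending to one uniformly in such $\alpha$, the block estimate is zero and has loss $2(1-\rho)b^2$. Summing over blocks,
$$r_q/(2\epsilon\Lambda)\ge(1-\gamma)^2(1-\rho)^{-q/(2-q)}-o(1).$$
Letting $\gamma\to0$ proves the first assertion. The second follows on letting $\rho\uparrow1$, since $\kappa=(1+\rho)/(1-\rho)$ does not grow with $p$. ∎
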